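\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}[1]{\mathbf{1}\{#1\}}
\newcommand{\giro}{\texttt{Giro}}
\newcommand{\pare}{\texttt{Pare}}

\title{No Clock, No Square Root:\\ The Golden Ratio in General Randomized Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thompson sampling and bootstrapping with one model per arm follow a common template, which \citet{giro} call \emph{general randomized exploration}. Each arm draws a value from a distribution determined by its own history and current features, and the highest value wins. We ask how well the best instance of this template can do, over all horizons $n$, with an arbitrary class $\cF$ of reward models and adversarial per-arm features. With $K \geq 3$ arms, the answer is $n^\rho$, where $\rho = (\sqrt{5} - 1) / 2 \approx 0.618$. We give an instance with regret $O(K (\log |\cF|)^{1 - \rho} n^\rho)$, and we prove that no sampling distribution has a smaller exponent, even when rewards are noise free. So the template cannot match the $\sqrt{n}$ regret of algorithms that know the round index. We also show that it can do so with two arms, and with any number of arms if each history entry carries one extra bit.
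\end{abstract}


\section{Introduction}
\label{sec:introduction}

In a \emph{multi-armed bandit} \citep{auer02}, an agent repeatedly chooses one of $K$ arms and observes a random reward of that arm only. In a \emph{contextual bandit} \citep{li10}, the arms come with features that change from round to round, such as a description of how an article relates to the current reader. The mean reward of an arm is an unknown function of its features. The agent knows only a class $\cF$ that contains this function.

A popular way to explore is to keep one reward model per arm and randomize it. Thompson sampling \citep{thompson33,agrawal13} draws the model from a posterior, and \giro{} \citep{giro} fits it to a bootstrap sample with pseudo rewards. \citet{giro} abstracted these methods into a meta algorithm, in which each arm draws its value from some distribution $p$ that depends on the history of that arm and the current context. Their aim was exploration that works with any reward model, including neural networks.

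Without context, the meta algorithm contains asymptotically optimal policies \citep{riou20}. For general reward models, less is known. Thompson sampling can have linear regret for $|\cF|$ rounds \citep{zhang22}. The methods with $\sqrt{n \log |\cF|}$ regret \citep{foster20,simchilevi22,zhang22} couple the arms and tune their exploration to the round index or the horizon, so they lie outside the meta algorithm. This suggests a question about the meta algorithm itself. \emph{If $p$ may be anything, what is the best regret that it can guarantee with an arbitrary reward model?}

We give four results. First, we propose \pare{}, an instance that adds Pareto noise to the predictions of an online regression method. Its regret is at most $7 K d^{1 - \rho} n^\rho$ at every horizon $n$, where $\rho$ is the inverse of the golden ratio and $d$ bounds the total squared prediction error. For a finite class, $d = O(\log |\cF|)$. Second, and this is our main result, we prove that the exponent $\rho$ is optimal with three or more arms. The lower bound uses per-arm features and assumes nothing about $p$. It covers every prior, resampling scheme, and design of pseudo rewards. Third, we show that two arms are an exception, where pessimistic noise gives $\sqrt{d n}$ regret. Finally, we show that storing one bit about each winning draw gives $K \sqrt{d n}$ regret for every $K$.


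\section{Setting}
\label{sec:setting}

We write $[n] = \{1, \dots, n\}$, $z_+ = \max\{z, 0\}$, and $\I{E}$ for the indicator of an event $E$. Throughout, $\rho = (\sqrt{5} - 1) / 2$ is the positive solution of $\rho^2 = 1 - \rho$.

The agent knows a feature space $\cX$ and a class $\cF$ of functions from $\cX$ to $[0, 1]$. An \emph{environment} fixes $f_1, \dots, f_K \in \cF$ before the first round. In round $t$, it shows each arm $i$ a feature $x_{i, t} \in \cX$, which may depend on the earlier pulls and rewards. Let $\mu_{i, t} = f_i(x_{i, t})$. The agent pulls arm $I_t$ and receives a reward $Y_t \in [0, 1]$ whose mean, conditioned on everything that precedes it, is $\mu_{I_t, t}$. The regret is
\begin{align*}
  R(n) = \E\Big[\sum_{t = 1}^n \Big(\max_{i \in [K]} \mu_{i, t} - \mu_{I_t, t}\Big)\Big]\,.
\end{align*}
Per-arm features are the convention of \citet{li10}. We say that the context is \emph{shared} when $x_{1, t} = \dots = x_{K, t}$, as in \citet{giro}. Our upper bounds include this case.

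Let $T_{i, t}$ be the number of pulls of arm $i$ in the first $t$ rounds. The \emph{history} $\cH_{i, s}$ lists the feature-reward pairs from the first $s$ pulls of arm $i$, in order.

Our algorithms access $\cF$ through an online regression method. It maps $\cH_{i, T_{i, t - 1}}$ and $x_{i, t}$ to a prediction $\hat{f}_{i, t} \in [0, 1]$. Let $e_{i, t} = |\hat{f}_{i, t} - \mu_{i, t}|$ and $D_i = \sum_{t = 1}^n \I{I_t = i} e_{i, t}^2$.

\begin{assumption}
\label{ass:regression}
There is a known $d \geq 1$ such that $\E[D_i^2] \leq d^2$ for all arms $i$, all horizons $n$, and all ways of choosing the arms.
\end{assumption}

In particular, $\E[D_i] \leq d$. For a finite class, exponential weights satisfy the assumption in every environment with $d = 4 \log |\cF| + 3$. We recall this standard fact in Appendix~\ref{sec:regression proof}.


\section{Local Algorithms}
\label{sec:local}

Algorithm~\ref{alg:local} is the meta algorithm of \citet{giro}. We call its instances \emph{local algorithms}. We allow a different sampling distribution $p_i$ for each arm, and it may depend on $K$ and $\cF$. The values lie in $[- \infty, \infty]$ and need not be estimates of rewards. The restriction is that an arm does not see the round index, the data of the other arms, or its own past draws. As with Thompson sampling and \giro{}, a single choice of $p_1, \dots, p_K$ is meant to serve at all horizons.

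\begin{algorithm}[t]
  \caption{Local algorithm with sampling distributions $p_1, \dots, p_K$.}
  \label{alg:local}
  \begin{algorithmic}[1]
    \For{$t = 1, 2, \dots$}
      \State Draw $\hat{\mu}_{i, t} \sim p_i(\cH_{i, T_{i, t - 1}}, x_{i, t})$ independently for all $i \in [K]$
      \State Pull an arm $I_t$ with the highest value, breaking ties uniformly at random
      \State Append $(x_{I_t, t}, Y_t)$ to the history of arm $I_t$
    \EndFor
  \end{algorithmic}
\end{algorithm}

\subsection{Regret Against a Known Arm}
\label{sec:known arm}

An arm with $k$ history entries cannot tell whether it won $k$ rounds in a row or was explored $k$ times over a much longer period. In the first case it should keep exploring, and in the second it should slow down. We first measure the cost of this ambiguity in a simple special case. There are two arms and a shared context. Arm $2$ is \emph{known}, meaning that its value always equals its true mean. Arm $1$ uses an arbitrary $p_1$, which has no access to $f_2$.

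\begin{lemma}
\label{lem:known arm}
For all integers $1 \leq L \leq k$, there is a class of at most $2 k + 2$ functions on which, for every $p_1$, some environment has $R(2 k L) \geq k / 6$ or $R(3 k) \geq (L - 1) / 6$.
\end{lemma}
\begin{proof}
Rewards are noise free and the context in round $t$ is $\min\{T_{1, t - 1} + 1, k\}$. For $0 \leq j < k$, let $q_j$ be the probability that arm $1$ wins against the value $2 / 3$ when its history is $((1, 1 / 3), \dots, (j, 1 / 3))$ and the context is $j + 1$.

Suppose that $q_j \geq 1 / L$ for all $j$. Take $f_1 \equiv 1 / 3$ and $f_2 \equiv 2 / 3$. The expected time of the $k$-th pull of arm $1$ is at most $k L$. By Markov's inequality, $R(2 k L) \geq k / 6$.

Otherwise, $q_j < 1 / L$ for some $j$. Let $(f_1, f_2)$ equal $(1, 2 / 3)$ at context $j + 1$ and $(1 / 3, 0)$ elsewhere. Each pull of arm $2$ costs $1 / 3$. If arm $1$ has fewer than $j$ pulls after $2 k$ rounds, then arm $2$ has at least $k$. If it reaches $j$ pulls within $2 k$ rounds, then the expected number of pulls of arm $2$ in the next $L$ rounds is at least $\sum_{r = 1}^L (1 - 1 / L)^r \geq (L - 1) / 2$.
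\end{proof}

For $L \approx k^\rho$, we have $k \approx (k L)^\rho$. Both alternatives then give regret of order $n^\rho$.

Lemma~\ref{lem:known arm} does not answer our question, because a known arm is passive. In Algorithm~\ref{alg:local}, an arm that wins most rounds does know the approximate time, and it can help the others by drawing low values. We show below that this removes the obstacle for $K = 2$ but not for $K \geq 3$.


\section{Pareto Randomized Exploration}
\label{sec:pare}

\subsection{Algorithm \pare{}}

Let $Z_{i, t}$ be independent Pareto variables with $\Prob(Z_{i, t} > z) = 1 / (1 + z)$ for $z \geq 0$. \pare{} is the local algorithm with values
\begin{align}
  \hat{\mu}_{i, t} = \hat{f}_{i, t} + Z_{i, t} / \gamma_{i, t}\,,
  \label{eq:values}
\end{align}
where $\gamma_{i, t} = ((T_{i, t - 1} + 1) / d)^\rho$. It needs $K$ predictions and one regression update per round.

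\subsection{Informal Justification}

The tail of the noise imitates inverse gap weighting \citep{abe99,foster20}. An arm whose prediction trails by $g$ is pulled with probability about $1 / (\gamma_{i, t} g)$, however confident its model is.

To see where the exponent comes from, take $d = 1$, constant gaps, and $\gamma = s^\beta$ after $s$ pulls. A bad arm gains pulls at rate $s^{- \beta}$, so it has about $n^{1 / (1 + \beta)}$ pulls after $n$ rounds. A good arm with about $n$ pulls that is underestimated at a new feature waits about $n^\beta$ rounds to be tried. The two costs agree when $\beta (1 + \beta) = 1$, that is, when $\beta = \rho$.

\subsection{Two Variants}

\emph{Two-armed} \pare{} is a local algorithm for $K = 2$ that reverses the noise:
\begin{align}
  \hat{\mu}_{i, t} = \hat{f}_{i, t} + (1 - Z_{i, t}) / \gamma_{i, t}\,, \qquad
  \gamma_{i, t} = \sqrt{(T_{i, t - 1} + 1) / d}\,.
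  \label{eq:two arms}
\end{align}
The trailing arm is now explored when the leader draws a low value, so the count of the leader sets the exploration rate.

\emph{One-bit} \pare{} is not local, because each history entry also records whether the winning value exceeded $2$. Let $C_{i, t}$ be the number of such entries of arm $i$ after $t$ rounds. The variant uses \eqref{eq:values} with $\gamma_{i, t} = 1 + C_{i, t - 1} / d$. The bits work like the approximate counter of \citet{morris78}. They let an arm track time during the rounds that it loses.


\section{Analysis}
\label{sec:analysis}

Section~\ref{sec:upper} bounds the regret of the three algorithms. Section~\ref{sec:lower} gives the lower bound for all local algorithms, and Section~\ref{sec:discussion} compares the bounds and explains their scope.

\subsection{Upper Bounds}
\label{sec:upper}

Let $\pi_{i, t}$ be the probability of $I_t = i$ given the past and the features in round $t$. Our first result allows the arms to use unrelated noise scales.

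\begin{theorem}
\label{thm:general}
Let the values be given by \eqref{eq:values}, for any scales $\gamma_{i, t} > 0$ that are determined by the past. Then
\begin{align*}
  R(n) \leq \sum_{i = 1}^K \E\Big[\sum_{t = 1}^n \Big(
  2 \min\{\pi_{i, t}, 1 / \gamma_{i, t}\} + 2 \pi_{i, t} e_{i, t} +
  \gamma_{i, t} \pi_{i, t} e_{i, t}^2\Big)\Big]\,.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:general proof}. As in \citet{agrawal13} and \citet{giro}, we split on whether the other arms stay below a threshold. Here the threshold is the best mean in the current round.
\end{proof}

The first term is the cost of exploration. The other two are the cost of prediction errors, and they count an error only when the arm is pulled.

\begin{theorem}
\label{thm:upper}
Under Assumption~\ref{ass:regression}, the following hold for every $n$.
\begin{enumerate}
  \item[(a)] \pare{} has $R(n) \leq 7 K d^{1 - \rho} n^\rho$.
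  \item[(b)] For $K = 2$, two-armed \pare{} has $R(n) \leq 34 \sqrt{d n}$.
  \item[(c)] One-bit \pare{} has $R(n) \leq 16 K \sqrt{d n}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:upper proof}.
\end{proof}

\subsection{Lower Bound}
\label{sec:lower}

Our hard class $\cF_N$ is defined on features $(v, u)$ with a \emph{level} $v \in \{0, \dots, 6\}$ and a \emph{label} $u \in \{0, \dots, N\}$. It contains $f_\varnothing(v, u) = v / 7$. For each $\theta \in \{0, 1\} \times [N]$, it also contains the function $f_\theta$ that equals $1$ at $\theta$ and agrees with $f_\varnothing$ elsewhere. Thus $|\cF_N| = 2 N + 1$. We allow $N = \infty$, in which case the labels are all non-negative integers. If we represent a feature by $v / 7$ and a one-hot encoding of $(v, u)$, each function is linear with at most two non-zero weights.

Let $\bar{R}(n)$ be the supremum of $R(n)$ over all environments with class $\cF_N$ and noise-free rewards.

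\begin{theorem}
\label{thm:lower}
Let $K \geq 3$, let $\ell \geq 1$ and $k \geq \ell^3$ be integers, and let $N \geq k + 1$. Every local algorithm satisfies
\begin{align*}
  \bar{R}(5 k) > \ell^2 / 112 \qquad \text{or} \qquad \bar{R}(13 k \ell^2) > k / 112\,.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:lower proof}. An outline follows the next corollary.
\end{proof}

\begin{corollary}
\label{cor:golden}
Let $K \geq 3$, $k = \lceil \ell^{2 / \rho} \rceil$, and $N \geq k + 1$. Every local algorithm has $\bar{R}(n) \geq n^\rho / 560$ for some $n \in \{5 k, 13 k \ell^2\}$. In particular, on the class $\cF_\infty$,
\begin{align*}
  \frac{1}{560} \leq \inf_{p_1, \dots, p_K} \limsup_{n \to \infty} \frac{\bar{R}(n)}{n^\rho} \leq 7 K\,.
\end{align*}
\end{corollary}
\begin{proof}
We have $k \geq \ell^3$ because $2 / \rho > 3$. Also $(5 k)^\rho \leq 10^\rho \ell^2 \leq 5 \ell^2$ and $(13 k \ell^2)^\rho \leq 13^\rho k^{\rho (1 + \rho)} \leq 5 k$. So Theorem~\ref{thm:lower} gives the lower bounds. For the upper bound, predict $1$ at a feature that has paid $1$ before, and $v / 7$ otherwise. With noise-free rewards, this method has $D_i \leq 1$. Now apply Theorem~\ref{thm:upper}(a) with $d = 1$.
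\end{proof}

For $N = k + 1$, the class in Corollary~\ref{cor:golden} has at most $n$ functions. So no local algorithm has a regret bound of the form $n^{\rho - \varepsilon} \operatorname{polylog} |\cF|$ with $\varepsilon > 0$.

The proof of Theorem~\ref{thm:lower} makes two arms act together like the known arm of Lemma~\ref{lem:known arm}. There are two difficulties. The values have no fixed scale and may drift as the histories grow. The arms can also signal to each other, because an arm that wins a round it should have lost records this in its history.

We assume that the regret is low at both horizons. First, we read a threshold $\tau$ off the values of arm $3$ during a long winning streak. Arm $1$ cannot interrupt this streak often, so it has many histories at which it rarely exceeds $\tau$. Second, we show that the environment can cheaply steer arm $2$ back to histories at which it exceeds $\tau$ with probability $1 / 2$, whatever stray pulls occur. We state this as a finite game and use determinacy to transfer a strategy from the long horizon to the short one. Third, at the short horizon, we use arm $2$ to penalize arm $3$ whenever arm $3$ is about to fall below $\tau$. Once arm $3$ is reliable, we make it the runner-up behind arm $2$. It absorbs the rounds that arm $2$ gives away, and arm $1$ stays blocked on a feature where it is the best arm.

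\subsection{Discussion}
\label{sec:discussion}

With per-arm models, the total squared error is of order $K d$, and SquareCB \citep{foster20} has regret of order $K \sqrt{d n}$. Parts (b) and (c) of Theorem~\ref{thm:upper} match this rate without the horizon or the round index. In the worst case over finite classes, no algorithm improves on $\sqrt{n}$ \citep{agarwal12}. For $K \geq 3$, locality costs a factor of $n^{\rho - 1 / 2} \approx n^{0.118}$. The resulting rate is still below the $n^{2 / 3}$ of the $\epsilon$-greedy policy with a clock.

The lower bound has three limitations. First, it concerns algorithms that must work at more than one horizon. This is necessary, because Theorem~\ref{thm:general} with the constant scale $\sqrt{n / d}$ gives $R(n) \leq 5 K \sqrt{d n}$ at a single known horizon $n$. Theorem~\ref{thm:lower} therefore shows that local algorithms have no substitute for the doubling trick. Second, its environments choose features adaptively and depend on $p_1, \dots, p_K$. Third, it shows different features to different arms. For a shared context, we prove the lower bound only against a known arm (Lemma~\ref{lem:known arm}). \pare{} attains the exponent $\rho$ in that setting too, as noted in Appendix~\ref{sec:general proof}. We do not claim that the dependence on $K$ or $d$ in Theorem~\ref{thm:upper}(a) is optimal.


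\section{Related Work}
\label{sec:related work}

\citet{giro} introduced Algorithm~\ref{alg:local} and gave a sufficient condition for its low regret in multi-armed bandits. \citet{baudry23} gave general conditions for logarithmic regret and asymptotic optimality of randomized policies. Neither analysis covers contextual problems. We know of no earlier bound for a local algorithm that holds at all horizons and depends on $\cF$ only through $\log |\cF|$.

The closest work is that of \citet{gore26}. They consider multi-armed bandit indices that depend on the history of the arm and are recomputed \emph{only when the arm is pulled}. They rule out polylogarithmic regret by replaying a two-armed instance inside a three-armed one on a compressed clock. They also observe that Thompson sampling escapes their bound because it redraws every index in every round. Our lower bounds similarly reproduce one history at two speeds. However, they apply to indices that are redrawn in every round, and they identify the exact exponent in the contextual setting.

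Other lower bounds for general reward models address particular methods. Confidence-based methods and Thompson sampling have guarantees under a bounded eluder dimension \citep{russo13} and can fail without it \citep{foster18,zhang22}. Functions with one hidden spike are a standard source of such examples, and $\cF_N$ is of this type. The new part of Theorem~\ref{thm:lower} is that it holds for every sampling distribution.

Our upper bounds build on the reduction to online regression of \citet{foster20}, which uses the sampling rule of \citet{abe99}. Heavy-tailed perturbations were used in adversarial bandits by \citet{abernethy15} and \citet{honda23}. Scaling the noise of each arm by its own count appears in Boltzmann--Gumbel exploration \citep{cesabianchi17}. Our additions are the analysis for unrelated scales in Theorem~\ref{thm:general} and the three clock-free rules of Section~\ref{sec:pare}.


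\section{Conclusions}
\label{sec:conclusions}

We determine the best regret exponent of general randomized exploration with arbitrary reward models and adversarial per-arm features. It is $1 / 2$ for two arms and $(\sqrt{5} - 1) / 2$ for three or more. No choice of prior or pseudo rewards closes this gap, but recording one bit about each winning draw does.

Two cases remain open for $K \geq 3$: a shared context with no known arm, and features that are i.i.d.\ or chosen obliviously. In both, our results place the optimal exponent between $1 / 2$ and $\rho$. It would also be interesting to study ensembles of fixed perturbations. They keep their randomness between rounds, so Theorem~\ref{thm:lower} does not apply to them.


\begin{thebibliography}{99}

\bibitem[Abe and Long(1999)]{abe99}
N.~Abe and P.~Long. Associative reinforcement learning using linear probabilistic concepts. In \emph{ICML}, 1999.

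\bibitem[Abernethy et~al.(2015)]{abernethy15}
J.~Abernethy, C.~Lee, and A.~Tewari. Fighting bandits with a new kind of smoothness. In \emph{NeurIPS}, 2015.

\bibitem[Agarwal et~al.(2012)]{agarwal12}
A.~Agarwal, M.~Dud\'ik, S.~Kale, J.~Langford, and R.~Schapire. Contextual bandit learning with predictable rewards. In \emph{AISTATS}, 2012.

\bibitem[Agrawal and Goyal(2013)]{agrawal13}
S.~Agrawal and N.~Goyal. Further optimal regret bounds for Thompson sampling. In \emph{AISTATS}, 2013.

\bibitem[Auer et~al.(2002)]{auer02}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47:235--256, 2002.

\bibitem[Baudry et~al.(2023)]{baudry23}
D.~Baudry, K.~Suzuki, and J.~Honda. A general recipe for the analysis of randomized multi-armed bandit algorithms. arXiv:2303.06058, 2023.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cesabianchi06}
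N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Cesa-Bianchi et~al.(2017)]{cesabianchi17}
N.~Cesa-Bianchi, C.~Gentile, G.~Lugosi, and G.~Neu. Boltzmann exploration done right. In \emph{NeurIPS}, 2017.

\bibitem[Foster and Rakhlin(2020)]{foster20}
D.~Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In \emph{ICML}, 2020.

\bibitem[Foster et~al.(2018)]{foster18}
D.~Foster, A.~Agarwal, M.~Dud\'ik, H.~Luo, and R.~Schapire. Practical contextual bandits with regression oracles. In \emph{ICML}, 2018.

\bibitem[Gore and Kalyanakrishnan(2026)]{gore26}
A.~Gore and S.~Kalyanakrishnan. Local indices are not enough: Synchrony and global information in bandit algorithms. arXiv:2611.33056, 2026.

\bibitem[Honda et~al.(2023)]{honda23}
J.~Honda, S.~Ito, and T.~Tsuchiya. Follow-the-perturbed-leader achieves best-of-both-worlds for bandit problems. In \emph{ALT}, 2023.

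\bibitem[Kveton et~al.(2019)]{giro}
B.~Kveton, C.~Szepesv\'ari, S.~Vaswani, Z.~Wen, M.~Ghavamzadeh, and T.~Lattimore. Garbage in, reward out: Bootstrapping exploration in multi-armed bandits. In \emph{ICML}, 2019. arXiv:1811.05154.

\bibitem[Li et~al.(2010)]{li10}
L.~Li, W.~Chu, J.~Langford, and R.~Schapire. A contextual-bandit approach to personalized news article recommendation. In \emph{WWW}, 2010.

\bibitem[Morris(1978)]{morris78}
R.~Morris. Counting large numbers of events in small registers. \emph{Communications of the ACM}, 21(10):840--842, 1978.

\bibitem[Riou and Honda(2020)]{riou20}
C.~Riou and J.~Honda. Bandit algorithms based on Thompson sampling for bounded reward distributions. In \emph{ALT}, 2020.

\bibitem[Russo and Van~Roy(2013)]{russo13}
D.~Russo and B.~Van~Roy. Eluder dimension and the sample complexity of optimistic exploration. In \emph{NeurIPS}, 2013.

\bibitem[Simchi-Levi and Xu(2022)]{simchilevi22}
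D.~Simchi-Levi and Y.~Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. \emph{Mathematics of Operations Research}, 47(3), 2022.

\bibitem[Thompson(1933)]{thompson33}
W.~R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25:285--294, 1933.

\bibitem[Zhang(2022)]{zhang22}
T.~Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. \emph{SIAM Journal on Mathematics of Data Science}, 4(2), 2022.

\end{thebibliography}

\appendix


\section{Proof of Theorem~\ref{thm:general}}
\label{sec:general proof}

Fix a round, condition on the past and the current features, and drop the index $t$. Let $*$ be an optimal arm. Define
\begin{align*}
  g_i = \max_j \hat{f}_j - \hat{f}_i\,, \qquad
  h = \big(\mu_* - \max_j \hat{f}_j\big)_+\,.
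\end{align*}
Then $g_i, h \in [0, 1]$ and $h \leq e_*$. The expected regret in the round satisfies
\begin{align}
  \mu_* - \sum_i \pi_i \mu_i \leq h + \sum_i \pi_i g_i + \sum_i \pi_i e_i\,.
  \label{eq:decomposition}
\end{align}
The winning value is at least $\max_j \hat{f}_j$. So arm $i$ is pulled only if $Z_i \geq \gamma_i g_i$, which gives $\pi_i \leq 1 / (1 + \gamma_i g_i)$ and
\begin{align*}
  \pi_i g_i \leq \min\{\pi_i, 1 / \gamma_i\}\,.
\end{align*}

It remains to bound $h$, and we may assume that $h > 0$. Let $W = \max_{j \neq *} \hat{\mu}_j$. If $W > \mu_*$, the pulled arm $i$ has $\hat{\mu}_i > \mu_*$, and hence $Z_i > \gamma_i h$. Therefore,
\begin{align*}
  h \, \Prob(W > \mu_*)
  \leq \sum_i h \min\Big\{\pi_i, \frac{1}{1 + \gamma_i h}\Big\}
  \leq \sum_i \min\{\pi_i, 1 / \gamma_i\}\,.
\end{align*}
If $W \leq \mu_*$ and $Z_* > \gamma_* e_*$, then arm $*$ is pulled. These two events are independent, so $\pi_* \geq \Prob(W \leq \mu_*) / (1 + \gamma_* e_*)$ and
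\begin{align*}
  h \, \Prob(W \leq \mu_*) \leq \pi_* e_* + \gamma_* \pi_* e_*^2\,.
\end{align*}
Substituting the last three displays into \eqref{eq:decomposition} and summing over rounds proves the theorem. \qed

The same argument works when one arm is known in the sense of Section~\ref{sec:known arm}. For that arm, set $\hat{f}_i = \mu_i$. It is pulled only if $g_i = 0$, its value never exceeds $\mu_*$, and $h = 0$ when it is optimal. So it contributes no term to the bound.


\section{Proof of Theorem~\ref{thm:upper}}
\label{sec:upper proof}

All three claims follow from $R(n) \leq n$ when $n < d$, so let $n \geq d$. Inside expectations, we replace $\pi_{i, t}$ with $\I{I_t = i}$ when it multiplies a quantity that is fixed before the draw in round $t$. By the Cauchy--Schwarz inequality,
\begin{align}
  \E\Big[\sum_t \pi_{i, t} e_{i, t}\Big] \leq \sqrt{n \, \E[D_i]} \leq \sqrt{d n}\,.
  \label{eq:linear error}
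\end{align}

\subsubsection*{Part (a)}

Let $B = d^{1 - \rho} n^\rho$ and fix an arm $i$. The rounds with $T_{i, t - 1} + 1 \leq B$ contain at most $B$ pulls of arm $i$. In all other rounds,
\begin{align*}
  1 / \gamma_{i, t} \leq (d / B)^\rho = (d / n)^{\rho^2} = (d / n)^{1 - \rho} = B / n\,.
\end{align*}
Hence $\E[\sum_t \min\{\pi_{i, t}, 1 / \gamma_{i, t}\}] \leq 2 B$. The bound in \eqref{eq:linear error} is at most $B$. Finally, $\gamma_{i, t} \leq (n / d)^\rho = B / d$, so $\E[\sum_t \gamma_{i, t} \pi_{i, t} e_{i, t}^2] \leq B$. Theorem~\ref{thm:general} gives $R(n) \leq K (4 B + 2 B + B)$.

\subsubsection*{Part (b)}

Fix a round and use the notation of Appendix~\ref{sec:general proof}. Inequality \eqref{eq:decomposition} holds for any algorithm. The values in \eqref{eq:two arms} have continuous distributions, and they satisfy
\begin{align*}
  \hat{\mu}_i \leq \hat{f}_i + 1 / \gamma_i\,, \qquad
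  \Prob(\hat{\mu}_i \leq \hat{f}_i - z) = 1 / (2 + \gamma_i z) \quad \text{for } z \geq 0\,.
\end{align*}
Let $a$ be an arm with the larger prediction, let $b$ be the other arm, and let $g = g_b$. Each value has median $\hat{f}_i$, so independence gives $\pi_a \geq 1 / 4$ and $\pi_b \geq 1 / (4 + 2 \gamma_a g)$.

If $g \leq 2 / \gamma_b$, then $\pi_b g \leq 2 \pi_b / \gamma_b$. Otherwise, arm $b$ is pulled only if $\hat{\mu}_a \leq \hat{f}_a - g / 2$, and so $\pi_b g \leq 2 / \gamma_a \leq 8 \pi_a / \gamma_a$.

If $* = a$, then $h \leq e_a \leq 4 \pi_a e_a$. If $* = b$ and $h > 0$, then $e_b = h + g$, and so $h \leq e_b \leq \pi_b e_b (4 + 2 \gamma_a e_b)$. Since $\gamma_a \leq \sqrt{n / d}$, the regret in the round is at most
\begin{align*}
  \sum_{i = 1}^2 \pi_i \Big(8 / \gamma_i + 5 e_i + 2 \sqrt{n / d} \, e_i^2\Big)\,.
\end{align*}
Now we sum over rounds. We have $\sum_t 1 / \gamma_{I_t, t} \leq \sum_i 2 \sqrt{d \, T_{i, n}} \leq 2 \sqrt{2 d n}$, as well as $\E[\sum_t e_{I_t, t}^2] \leq 2 d$ and $\E[\sum_t e_{I_t, t}] \leq \sqrt{2 d n}$. Thus $R(n) \leq (21 \sqrt{2} + 4) \sqrt{d n} \leq 34 \sqrt{d n}$.

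\subsubsection*{Part (c)}

Since $\gamma_{i, t} \geq 1$, the conditional probability of $\hat{\mu}_{i, t} > 2$ lies between $1 / (3 \gamma_{i, t})$ and $1 / (1 + \gamma_{i, t})$. Let $S_t = \sum_i 1 / \gamma_{i, t}$. If any value exceeds $2$, so does the winning value. Hence $\sum_i C_{i, t}$ increases in round $t$ with conditional probability at least $1 - e^{- S_t / 3} \geq \min\{1, S_t\} / 4$. It follows that
\begin{align*}
  \E\Big[\sum_t \sum_i \min\{\pi_{i, t}, 1 / \gamma_{i, t}\}\Big]
  \leq \E\Big[\sum_t \min\{1, S_t\}\Big]
  \leq 4 \sum_i \E[C_{i, n}]\,.
\end{align*}
When the counter of arm $i$ increases, $\gamma_{i, t}^2$ increases by $2 \gamma_{i, t} / d + 1 / d^2 \leq 2 (1 + \gamma_{i, t}) / d$. This has conditional probability at most $1 / (1 + \gamma_{i, t})$, so $\E[\gamma_{i, n + 1}^2] \leq 1 + 2 n / d$. Because $\gamma_{i, n + 1}^2 \geq 1 + C_{i, n}^2 / d^2$, we get $\E[C_{i, n}] \leq \sqrt{2 d n}$. The scales are non-decreasing, so Assumption~\ref{ass:regression} gives
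\begin{align*}
  \E\Big[\sum_t \gamma_{i, t} \pi_{i, t} e_{i, t}^2\Big]
  \leq \E[\gamma_{i, n + 1} D_i]
  \leq d \sqrt{1 + 2 n / d}
  \leq \sqrt{3 d n}\,.
\end{align*}
By Theorem~\ref{thm:general} and \eqref{eq:linear error}, $R(n) \leq (8 \sqrt{2} + 2 + \sqrt{3}) K \sqrt{d n} \leq 16 K \sqrt{d n}$. \qed


\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:lower proof}

Let $L = \ell^2$ and $m = 8 k L$, and note that $L \leq k$. A \emph{run} is an environment together with a stopping rule. In each run, all arms have the same function, either $f_\varnothing$ or some $f_\theta$. \emph{Showing level $v$} means showing the feature $(v, 0)$. Arms that we do not mention are shown level $0$.

A \emph{mistake} is a round in which the pulled arm is not optimal, and each mistake costs at least $1 / 7$. Suppose that both inequalities in the theorem fail. Since a stopped run can be continued arbitrarily, we obtain the following.
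\begin{enumerate}
  \item[(A1)] A run of at most $5 k$ rounds has at most $L / 16$ mistakes in expectation.
  \item[(A2)] A run of at most $13 k L$ rounds has at most $k / 16$ mistakes in expectation.
\end{enumerate}
We use (A2) to prove three lemmas, and then we construct a run that contradicts (A1). We repeatedly use the following fact. Suppose that some rounds are selected based on the past, and each is a mistake with conditional probability at least $c$. Then their expected number is at most $1 / c$ times the expected number of mistakes.

\begin{lemma}
\label{lem:waiting}
Consider a run with function $f_\varnothing$ and at most $13 k L$ rounds. Suppose that $\theta \in \{0, 1\} \times [N]$ is shown to one arm only, and never again after that arm is pulled on it. Then $\theta$ is shown in at most $k / 16 + 1$ rounds in expectation.
\end{lemma}
\begin{proof}
Replace $f_\varnothing$ with $f_\theta$. This does not change the law of the features and pulled arms, up to and including the pull on $\theta$. Each round that shows $\theta$, except for the round of that pull, is now a mistake. Apply (A2).
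\end{proof}

\subsubsection*{The Threshold}

To handle ties, we pair each value with an independent uniform variable on $[0, 1]$ and call the pair a \emph{bid}. Bids are ordered lexicographically, and the arm with the highest bid is pulled. The law of a bid has no atoms, so it has a median that it exceeds with probability exactly $1 / 2$.

For $r = 0, \dots, m - 1$, let $\tau_r$ be such a median for arm $3$ when it is shown level $3$ and its history consists of $r$ pulls at level $3$. Let $\tau$ be the $(m / 2)$-th smallest of these medians. We call $r$ \emph{low} if $\tau_r \leq \tau$ and \emph{high} if $\tau_r \geq \tau$. At least $m / 2 = 4 k L$ counts are low and at least $4 k L$ are high. At a low count, the bid is at most $\tau$ with probability at least $1 / 2$. At a high count, it exceeds $\tau$ with probability at least $1 / 2$.

\subsubsection*{Timid Histories of Arm $1$}

We choose distinct labels $u_0, \dots, u_{k - 1} \in [k + 1]$ one at a time. Let $H_j$ be the history with features $(1, u_0), \dots, (1, u_{j - 1})$ and all rewards equal to $1 / 7$. We call $j$ \emph{timid} if
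\begin{align}
  \Prob\big(\text{arm $1$ with history $H_j$ and feature $(1, u)$ bids above } \tau\big) \leq \frac{1}{8 L}
  \label{eq:timid}
\end{align}
holds for all $u \in [k + 1] \setminus \{u_0, \dots, u_{j - 1}\}$. If $j$ is timid, $u_j$ is any unused label. Otherwise, $u_j$ is an unused label that violates \eqref{eq:timid}. Let $u_*$ be the label that is never chosen. At a timid $j$, both $u_j$ and $u_*$ satisfy \eqref{eq:timid}.

\begin{lemma}
\label{lem:timid}
At least $L$ of the counts $0, \dots, k - 1$ are timid.
\end{lemma}
\begin{proof}
Consider the following run with function $f_\varnothing$. Arm $3$ is always shown level $3$, and arm $1$ is shown $(1, u_j)$ when it has $j$ pulls. The run stops at the $k$-th mistake or the $m$-th pull of arm $3$. Every pull of another arm is a mistake. So $j < k$ at the start of each round, and the run has at most $m + k \leq 13 k L$ rounds.

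By (A2) and Markov's inequality, arm $3$ reaches $m$ pulls with probability at least $15 / 16$. Hence the expected number of rounds in which its count is low is at least $3 k L$.

If the count of arm $3$ is low and $j$ is not timid, then arm $1$ outbids arm $3$ with probability at least $1 / (16 L)$, and this causes a mistake. By (A2), the expected number of such rounds is at most $k L$. So at least $2 k L$ rounds, in expectation, have a timid $j$. By Lemma~\ref{lem:waiting}, each $j$ accounts for at most $k / 16 + 1 \leq 2 k$ of them.
\end{proof}

\subsubsection*{Firm Histories of Arm $2$}

A history of arm $2$ is \emph{firm} if, with this history and at level $4$, the arm bids above $\tau$ with probability at least $1 / 2$.

Consider a game in which two players, Spoiler and Fixer, build a history of arm $2$. The history starts empty and all rewards are given by $f_\varnothing$. In each move, Spoiler does one of the following.
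\begin{enumerate}
  \item[(i)] Append level $4$ or level $6$. This is allowed $2 k$ times in total.
  \item[(ii)] Append the feature $(0, u)$, where this is the $u$-th move of type (ii). This is allowed $L$ times.
  \item[(iii)] Request a \emph{repair}, which is allowed only if the history is not firm. Fixer then chooses to append either level $2$ or level $4$.
\end{enumerate}
Spoiler wins when the $k$-th repair is made. Fixer wins if Spoiler runs out of legal moves before that.

\begin{lemma}
\label{lem:game}
Fixer has a deterministic strategy under which every legal sequence of moves contains fewer than $k$ repairs.
\end{lemma}
\begin{proof}
The game has perfect information, finitely many choices per move, and at most $3 k + L \leq 4 k$ moves. So if the claim fails, backward induction gives Spoiler a strategy that forces $k$ repairs.

We simulate this strategy in a run with function $f_\varnothing$, where the position in the game is the history of arm $2$. Arm $3$ is always shown level $3$. For a move of type (i) or (ii), we show arm $2$ the chosen feature until it is pulled. For a repair, we show arm $2$ level $4$ in the rounds where the count of arm $3$ is high, and level $2$ in the other rounds, until arm $2$ is pulled. The level of that pull is taken as the reply of Fixer.

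The run stops at the $k$-th repair, the $k$-th mistake, or the $m$-th pull of arm $3$. Arm $2$ has at most $4 k$ pulls, arm $3$ has at most $m$, and all other pulls are mistakes. So the run stops within $5 k + m \leq 13 k L$ rounds, and (A2) applies. We bound the probability of each way of stopping.

The probability of $k$ mistakes is at most $1 / 16$.

A repair that ends at level $2$ ends with a mistake. Now take a round of a repair that shows level $4$. Arm $2$ is optimal but its history is not firm, and the count of arm $3$ is high. So arm $3$ outbids arm $2$ with probability at least $1 / 4$, and the expected number of these rounds is at most $4 k / 16$. Hence the expected number of repairs is at most $5 k / 16$, and the probability of $k$ repairs is at most $5 / 16$.

To reach $m$ pulls, arm $3$ must be pulled at $4 k L$ or more high counts. Each such pull is a mistake unless it occurs during a move of type (ii). By (A2) and Lemma~\ref{lem:waiting}, the expected number of such pulls is at most $k / 16 + L (k / 16 + 1) \leq 9 k L / 8$. So the probability of $m$ pulls is at most $9 / 32$.

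The three probabilities sum to less than $1$, which is a contradiction.
\end{proof}

\subsubsection*{Solid Histories of Arm $3$}

Fix a history of arm $3$. For $w = 0, \dots, \ell - 1$, let $q_w$ be the probability that arm $3$ bids at most $\tau$ at level $5$, after $w$ more pulls at level $5$ are appended to this history. The history is \emph{solid} if $\sum_{w < \ell} q_w \leq 1 / 4$.

Given histories of arms $2, \dots, K$, we define an auxiliary process that we call the \emph{trial}. Arm $1$ is removed, arm $2$ is shown level $6$, and arm $3$ is shown level $5$. The algorithm runs on the remaining arms until the first round that meets one of the following conditions, which are checked in this order.
\begin{itemize}
  \item \emph{Leak:} all bids are at most $\tau$.
  \item \emph{Slip:} an arm other than arm $2$ is pulled for the $\ell$-th time in total.
  \item \emph{Hold:} this is round $L$ of the trial.
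\end{itemize}

\begin{lemma}
\label{lem:trial}
If the history of arm $3$ is solid, then a slip has probability at least $3 / 8$ or a hold has probability at least $3 / 8$.
\end{lemma}
\begin{proof}
For each $w < \ell$, consider the first round, if any, in which arm $3$ has exactly $w$ earlier pulls in the trial and all other arms bid at most $\tau$. The bid of arm $3$ is independent of the other bids in that round. So the round is a leak with conditional probability $q_w$, and otherwise arm $3$ is pulled. Every leak therefore occurs in one of these rounds, and a leak has probability at most $\sum_{w < \ell} q_w \leq 1 / 4$.
\end{proof}

\subsubsection*{The Short Run}

The final run has function $f_\theta$ with $\theta = (1, u_*)$. It proceeds in blocks. Let $j$ be the number of pulls of arm $1$ at the start of a block. Arm $1$ is shown $(1, u_j)$, except in a block of type (e). Each block has the first of the following types that applies.
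\begin{enumerate}
  \item[(a)] \emph{The count $j$ is not timid.} Play one round. Show arm $2$ the feature $(0, u)$, where $u - 1$ is the number of its pulls in earlier blocks of this type.
  \item[(b)] \emph{The history of arm $2$ is not firm.} Play one round. Show arm $2$ the level with which the strategy in Lemma~\ref{lem:game} would answer a repair request.
  \item[(c)] \emph{The history of arm $3$ is not solid.} Show level $4$ to arm $2$ and level $5$ to arm $3$, until a mistake occurs or $\ell$ rounds pass.
  \item[(d)] \emph{The trial from the current histories slips with probability at least $3 / 8$.} Show level $6$ to arm $2$ and level $5$ to arm $3$, until arm $1$ is pulled or $L$ rounds pass.
  \item[(e)] \emph{Otherwise.} Proceed as in (d), but show $\theta$ to arm $1$. By Lemma~\ref{lem:trial}, the trial holds with probability at least $3 / 8$.
\end{enumerate}
Each pull of arm $2$ is recorded as a move in the game. It is a move of type (ii) in (a), a repair in (b), and a move of type (i) in (c)--(e).

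The run stops after a block if that block has type (e), if at least $L$ mistakes have occurred, or if blocks of types (c) and (d) have used at least $k$ rounds in total. All of these choices are determined by the past pulls and $p_1, \dots, p_K$, so they define a valid environment.

\paragraph{Length.}
Fewer than $L$ mistakes have occurred at the start of each block. A pull of arm $1$ ends the current block, and in (b)--(d) it is a mistake. So arm $1$ has passed fewer than $L$ timid counts. By Lemma~\ref{lem:timid}, $j < k$, and the history of arm $1$ is $H_j$.

Pulls of arm $2$ in (a) are mistakes, so there are at most $L$ of them. Blocks (c)--(e) use at most $k + L \leq 2 k$ rounds. Thus the recorded moves are legal, and Lemma~\ref{lem:game} implies that arm $2$ is pulled fewer than $k$ times in (b). Arm $1$ is pulled at most $k$ times in (a). Every other round in (a) and (b) is a mistake, and there are at most $L$ such rounds. Hence the run stops within $2 k + k + k + L \leq 5 k$ rounds, and (A1) applies.

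\paragraph{Mistakes in one block.}
We condition on the past at the start of the block. In (c), arm $3$ is optimal, and the history of arm $2$ remains firm until the first mistake. After $w$ rounds without a mistake, arm $2$ outbids arm $3$ with probability at least $q_w / 2$. Since $\sum_{w < \ell} q_w > 1 / 4$, the block contains a mistake with probability at least $1 - e^{- 1 / 8} \geq 1 / 9$.

In (d) and (e), the history and feature of arm $1$ are the same in all rounds of the block. So we can draw its $L$ bids in advance, and independently draw the other bids from the trial for as long as the trial lasts. By \eqref{eq:timid}, all $L$ bids of arm $1$ are at most $\tau$ with probability at least $7 / 8$. If this happens and the trial does not leak, then arm $1$ loses every round of the trial, and the block begins with the same pulls as the trial. In (d), arm $2$ is optimal, so a slip yields $\ell$ mistakes. In (e), arm $1$ is optimal, so a hold yields $L$ mistakes. Since $(7 / 8) (3 / 8) > 1 / 4$, the expected number of mistakes is at least $\ell / 4$ in (d) and at least $L / 4$ in (e).

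\paragraph{Contradiction.}
We bound the probability of each way of stopping by (A1). The probability of at least $L$ mistakes is at most $1 / 16$. The probability of a block of type (e) is at most $(L / 16) / (L / 4) = 4 / 16$. In a block of type (c) or (d), the maximum length is at most $9 \ell$ times the expected number of mistakes. So these blocks use at most $9 \ell L / 16 = 9 \ell^3 / 16 \leq 9 k / 16$ rounds in expectation, and they reach $k$ rounds with probability at most $9 / 16$.

The run always stops, but the three probabilities sum to at most $14 / 16$. This contradiction proves the theorem. \qed


\section{Prediction Error for Finite Classes}
\label{sec:regression proof}

\begin{lemma}
Let $\cF$ be finite. Give each $f \in \cF$ the weight $\exp[- \frac{1}{2} \sum (f(x) - y)^2]$, where the sum is over the history of the arm, and predict with the weighted average. Then Assumption~\ref{ass:regression} holds with $d = 4 \log |\cF| + 3$.
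\end{lemma}
\begin{proof}
The function $z \mapsto \exp[- (z - y)^2 / 2]$ is concave on $[0, 1]$ for each $y \in [0, 1]$. Therefore, on every sequence, the total squared loss of this method exceeds that of any $f \in \cF$ by at most $2 \log |\cF|$ \citep[Section~3.3]{cesabianchi06}.

Fix arm $i$, and let all sums range over the rounds $t \leq n$ with $I_t = i$. Let $\delta_t = \hat{f}_{i, t} - \mu_{i, t}$ and $\xi_t = Y_t - \mu_{i, t}$. Comparing with $f_i$ gives $\sum (\delta_t^2 - 2 \delta_t \xi_t) \leq 2 \log |\cF|$, or equivalently
\begin{align*}
  D_i / 2 \leq 2 \log |\cF| + \sum \big(2 \delta_t \xi_t - \delta_t^2 / 2\big)\,.
\end{align*}
By Hoeffding's lemma, the exponential of the last sum is a supermartingale in $n$. Thus $\E[e^{D_i / 2}] \leq |\cF|^2$, and $\Prob(D_i > 4 \log |\cF| + z) \leq e^{- z / 2}$ for all $z \geq 0$. Integrating this tail gives $\E[D_i^2]^{1 / 2} \leq 4 \log |\cF| + \sqrt{8}$.
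\end{proof}

\end{document}
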